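# Moments, winding numbers, and tight bounds for testing several unlabeled distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric tester sees samples from one or several distributions only through their fingerprint. For every fixed $m$ and every two $m$-tuples of finitely supported distributions, we determine up to a polylogarithmic factor how many samples such a tester needs to tell the tuples apart. No assumption is made on the probabilities or the domain size.

The answer is the smaller of two thresholds. At the first, the low-order moments of the fingerprints separate. The second is topological: the fingerprint determines a flow modulo integer circulations, and the threshold is given by a closest-vector distance in a lattice of cycles. The proof combines the reverse Minkowski theorem with a calculus of generalized multinomial distributions whose rows have fractional multiplicities.

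We then find the worst-case cost of relying on moments. If $k$ samples distinguish two tuples, then $\tilde O(k^{2-1/(m+1)})$ samples separate their low-order moments, and for every $m\ge2$ this exponent is attained. In particular, for pairs of distributions, linear statistics can need $k^{5/3-o(1)}$ samples on instances where $k$ suffice.

## 1 Introduction

The number of samples needed to distinguish two known distributions is determined by their Hellinger distance. For symmetric properties, such as entropy, support size, or the distance between two distributions, the hypotheses are specified only up to a relabeling of the domain. One must then compare the laws of two *fingerprints*, which record how many domain elements were seen each number of times.

Valiant and Valiant [20] made this comparison with a central limit theorem. Their $\Omega(n/\log n)$ lower bound rests on the principle that hypotheses with close expected fingerprints are indistinguishable. They establish it for distributions with small probabilities that have been "fattened" by extra elements. We ask what replaces this principle for arbitrary hypotheses about any fixed number $m$ of distributions.

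Let $k^*$ be the number of samples needed to distinguish two given $m$-tuples up to relabeling. Theorem 1 shows that
$$k^*=\tilde\Theta\big(\min(k_{\rm mom},k_{\rm wind})\big).$$
Here $k_{\rm mom}$ is the sample size at which some polynomial of logarithmic degree in the fingerprint separates the hypotheses. If the $m$ probabilities of each element are within a constant factor of one another, degree one suffices.

The threshold $k_{\rm wind}$ has a different source. View each element as a point of $\mathbb R^m$, and suppose that the points surround a hole. The sum of their angles around the hole, modulo $2\pi$, does not depend on the labels. It can be measurable long before any low-order moment detects it. The quantity $k_{\rm wind}$ accounts for all such winding information at once, and the theorem says that there is no third source of information.

Theorem 2 shows that $k_{\rm mom}=\tilde O\big((k^*)^{2-1/(m+1)}\big)$ always, and that this is tight for every $m\ge2$. So the expected-fingerprint principle fails by a polynomial factor as soon as there are two distributions.

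Our bounds lose polylogarithmic factors, so they do not recover the $\log n$ in $n/\log n$. We also make no claim that $k_{\rm wind}$ can be computed efficiently.

### 1.1 Related Work

Fingerprints were used for lower bounds by Batu et al. [2] and Raskhodnikova et al. [18]. The wishful thinking theorem of P. Valiant [22] treats single distributions and pairs whose probabilities are $O(1/k)$. The central limit theorem of [20], and its size-free versions [4, 6], need the smallest variance to exceed a polynomial in the dimension. These are sufficient conditions for indistinguishability, and general tuples satisfy neither.

Linear estimators are nearly minimax for many additive properties [21]; see [11, 23] for sharp rates and [16] for a duality theory under convexity assumptions. Fingerprints of several populations are studied in [17], and instance-dependent closeness testing in [1, 5]. We know of no earlier characterization for arbitrary tuples, and of no earlier determination of the exponent in Theorem 2. The quantity $k_{\rm mom}$ is analogous to the low-degree thresholds surveyed in [12].

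Several ingredients come from elsewhere.

- The use of square-root coordinates and of products of Poisson probabilities follows [20].
- Our expansion around an average distribution follows Han and Niles-Weed [10], who compare a permutation mixture with its i.i.d. counterpart.
- Peres and Sly [15] hide a deleted point of a perturbed lattice by shifting points along random paths, a precursor of our random flows.
- Our partition combines region growing [13] with the local lemma, as in [9].
- The sublattice we use belongs to the canonical filtration [8]. Lattice smoothing is from [14], and its relation to decoding is studied in [3].

The one deep result we use is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [19].

### 1.2 Outline

Section 2 introduces the winding distance and the fractional generalized multinomial distributions. The properties of the latter are proved in Appendices A and B. Section 3 states and proves the two theorems.

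### 1.3 Definitions and Examples

Throughout, $m$ is fixed, $C$ denotes a constant depending only on $m$, and $k_0$ is a sufficiently large such constant. Squares and square roots of vectors are taken coordinatewise.

**Definition 1.** A *tuple* is a finite multiset of vectors in $[0,1]^m$, called elements, with sum $(1,\dots,1)$. Taking $k$ samples means drawing, independently for each element $p$, a vector $X\sim Poi(kp)$ with independent coordinates. The *fingerprint* is the multiset of nonzero vectors drawn. For tuples $P,Q$, let $k^*$ be the infimum of the $k$ at which their fingerprints have statistical distance at least $1/3$.

We pad with zero vectors so that $|P|=|Q|$. We write $P(g)$ for the sum of $g$ over $P$, and $\nu(g)=Q(g)-P(g)$.

**Definition 2.** A *polynomial of degree $r$* in the fingerprint is a statistic
$$Z=\sum_{j\le r}\ \sum_{i_1,\dots,i_j}h_j(X_{i_1},\dots,X_{i_j}),$$
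where the $h_j$ are bounded and the inner sum is over distinct observed elements. Let
$$\mathrm{Mom}_k=\sup_Z\frac{(E_QZ-E_PZ)^2}{\mathrm{Var}_PZ+\mathrm{Var}_QZ},$$
over polynomials of degree $\lceil\log k\rceil$ in the $k$-sample fingerprint. Define $\mathrm{Lin}_k$ in the same way with degree one. Set $k_{\rm mom}=\inf\{k\ge k_0:\mathrm{Mom}_k>1\}$, and define $k_{\rm lin}$ likewise.

Thus $\mathrm{Lin}_k$ is the squared Mahalanobis distance between the expected fingerprints. We may let $Z$ use independent randomness for each element, for instance to split its count into independent batches. Averaging out that randomness preserves the degree and the means, and does not increase the variances. In particular, $\mathrm{Mom}_k$ and $\mathrm{Lin}_k$ are nondecreasing.

**Example 3** (informal). Let $m=2$. Place the points $\sqrt{kp}$ at the vertices of a regular $n$-gon of radius $100\sqrt n$, and obtain $Q$ by rotating the polygon through $\pi/n$. Each point is observed with error about $1$. The sum of the observed angles therefore has a small standard deviation, and it differs by $\pi$ between the hypotheses. The expected fingerprint notices the rotation only when the error is comparable to the distance between adjacent vertices, which takes about $n$ times as many samples.

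**Definition 4.** The *product* of signed measures on finite multisets of $\mathbb N^m$ is their convolution under union. A measure on $\mathbb N^m$ is regarded as a measure on singletons. We identify a measure $\mu$ with its generating function $f\mapsto\int\prod_{x\in S}f(x)\,d\mu(S)$.

In this notation, the unordered outcomes of independent draws from $\psi_1,\dots,\psi_n$ have the generalized multinomial distribution $\prod_i\psi_i$.

## 2 Two Tools for Comparing Fingerprints

Fix a large sample size $K$, put $L=\lceil\log K\rceil$, and choose $R$ with $L^{4m+40}\le R\le K$. Set
$$\eta=L^{4m+5}/R,\qquad \epsilon=L^{-10m-40},\qquad \tau=\epsilon^4L^{-14}R^{-2}.$$
A quantity is *negligible* if it is $K^{-\omega(1)}$, uniformly in $P,Q,R$. We write $\mu\approx\mu'$ if $\|\mu-\mu'\|_1$ is negligible.

Identify each element $p$ with the *point* $\theta=\sqrt{Kp}$. Over both tuples, $\sum|\theta|^2=2mK$. Call an observation $X\sim Poi(\theta^2)$ *stray* if $|\sqrt X-\theta|>L^2$. This has probability at most $\min(1,|\theta|^2)e^{-\Omega(L^4)}$, so the expected number of strays is $e^{-\Omega(L^4)}$.

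### 2.1 Flows Modulo a Lattice

Give each $c\in R\mathbb N^m$ a shift $\omega_c\in[0,R/2]$. The *cell* $\mathsf c(y)$ of a location $y$ is the $c$ minimizing $|y-c|-\omega_c$, with ties broken by a fixed rule. Define the margin
$$g_c(y)=\min_{c'\ne c}\big(|y-c'|-\omega_{c'}\big)-\big(|y-c|-\omega_c\big).$$
A point $\theta$ is *interior* to $c$ if $g_c(\theta)>2L^2$, and is a *boundary point* of $c$ if $|g_c(\theta)|\le2L^2$. These are the *points of $c$*. They lie within $CR$ of $c$. Points with $|\theta|<1$ are interior to the cell $0$. We ignore cells without points, which leaves $O(K)$ cells.

Divide the points with $|\theta|\ge1$ into $O(L^{4m})$ *classes*. Two points share a class if they belong to the same tuple and, in each coordinate, their squares either are both at most $e^{-L^2}$, or both exceed it and lie in the same interval $[(1+L^{-2})^j,(1+L^{-2})^{j+1})$.

**Lemma 5.** *The shifts can be chosen so that, in every cell and every class, the number of boundary points is at most $\eta$ times the number of interior points.*

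*Proof.* Choose the shifts independently and uniformly. Fix a class, a cell $c$, and all shifts but $\omega_c$. The number $n(\omega_c)$ of interior points of the class is nondecreasing and at most $2mK$. Failure implies $n(\omega_c+5L^2)>(1+\eta)n(\omega_c)$. Along a progression of step $5L^2$ this happens $O(L/\eta)$ times, so it has probability $O(L^3/(\eta R))$.

Summing over classes, a cell fails with probability $O(L^{-2})$. Its failure depends only on shifts within $CR$ of it, so the Lovász local lemma [7] applies. □

Fix such shifts. Let $n_c$ be the number of interior points of $c$ with $|\theta|\ge1$. Join $c$ and $c'$ by an edge, with a fixed orientation, if some point has one of them as its cell $\mathsf c(\theta)$ and is a boundary point of the other. Such a point is a boundary point of both.

This graph has bounded degree, and every non-isolated cell has $n_c\ge1/\eta\ge L^{35}$. For an edge $e=(c,c')$ put $n_e=\min(n_c,n_{c'})$. Give real flows the Euclidean norm
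$$\|I\|^2=\sum_e\frac{I_e^2}{L^4n_e}.$$
Write $\partial I(c)$ for the net inflow at $c$, and $[c\to c']$ for the unit flow along an edge, with $[c\to c]=0$.

Let $\chi_c(\theta)$ be the probability that $\mathsf c(\sqrt X)=c$, given that $X\sim Poi(\theta^2)$ is not stray. It equals $1$ at interior points and vanishes off the points of $c$. Set
$$I^P=\sum_{\theta\in P}\sum_c\chi_c(\theta)\,[\mathsf c(\theta)\to c],$$
and define $I^Q$ likewise.

**Definition 6.** Let $\mathcal L$ be the lattice of integer circulations. Let $\mathcal M$ be a sublattice of least determinant, among sublattices of all ranks, where $\det\{0\}=1$. Put
$$\mathcal I=\{I:\ \partial I(c)=\nu(\chi_c)\text{ for all }c,\quad I\equiv I^Q-I^P\bmod1\}.$$
This set is empty or a coset of $\mathcal L$. The *winding distance* $\mathrm{Wind}_{K,R}$ is the distance from $\mathcal I$ to the real span of $\mathcal M$, and is infinite if $\mathcal I$ is empty. Let $k_{\rm wind}$ be the infimum of the $K\ge k_0$ with $\mathrm{Wind}_{K,R}>1$ at $R=L^{4m+40}$.

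Sampling noise erases winding along the cycles of $\mathcal M$, while winding along the remaining cycles can be read off. Both statements follow from one fact.

**Fact 7** ([19]). *If every sublattice of a rank-$r$ lattice $\mathcal N$ has determinant at least $1$, then $\sum_{y\in\mathcal N}e^{-\pi t^2\|y\|^2}\le3/2$ for $t=10(\log r+2)$.*

**Lemma 8.**

1. *If $\mathrm{Wind}_{K,R}>1$, then $K$ samples distinguish $P$ from $Q$ with negligible error.*
2. *If $\mathrm{Wind}_{K,R}\le1$, let $g,g'$ each have independent coordinates $\mathcal N(0,\sigma_e^2)$, where $\sigma_e=L^4\sqrt{n_e}$. They can be coupled so that $g-g'\in\mathcal I$ with probability $1-o(1)$.*

*Proof.* Let $\mathcal L'$ be the projection of $\mathcal L$ orthogonal to $\mathcal M$. Its sublattices have determinants $\det\mathcal N/\det\mathcal M\ge1$, where $\mathcal M\subseteq\mathcal N\subseteq\mathcal L$. The primitive sublattices of the dual $\mathcal M^*$ have determinants $\det\mathcal N/\det\mathcal M\ge1$, where $\mathcal N\subseteq\mathcal M$. The ranks are $O(K)$, so Fact 7 gives
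$$\sum_{y\ne0}e^{-\Omega(L^4)\|y\|^2}\le e^{-\Omega(L^2)}\qquad\text{for both }\mathcal L'\text{ and }\mathcal M^*.\tag{1}$$

(1) Condition on there being no strays. The observed cells $c_\theta$ are then independent, with laws $\chi_\cdot(\theta)$. Under $P$, put
$$W^P=\sum_{\theta\in P}[\mathsf c(\theta)\to c_\theta]-I^P,\tag{2}$$
and define $W^Q$ similarly. These flows have mean zero, and at most $n_e$ points can use an edge $e$. By Hoeffding's inequality, for each fixed $y$ and either flow $W$,
$$\Pr\big[|\langle W,y\rangle|>\|y\|^2/6\big]\le2e^{-\Omega(L^4)\|y\|^2}.$$

The fingerprint gives the number $N_c$ of observations in each cell, with $N_0$ found by subtraction. So it determines the set of flows $I\equiv-I^P\bmod1$ with $\partial I(c)=N_c-P(\chi_c)$. This set is $W^P+\mathcal L$ under $P$, and $W^Q+\mathcal I$ under $Q$. If $\mathcal I$ is empty we are done.

Otherwise project everything orthogonally to $\mathcal M$, and let $I_0$ be a shortest vector in the projection of $\mathcal I$. Call $x$ *central* if $|\langle x,y\rangle|\le\|y\|^2/6$ for all $y\in\mathcal L'\cup\{I_0\}$. By (1) and $\|I_0\|>1$, the projected noise is central except with negligible probability. Answer $P$ if the observed coset contains a central vector.

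An error under $Q$ would make $I_0+y$ a difference of two central vectors, for some $y\in\mathcal L'$. If $y=0$, this gives $\|I_0\|^2\le\|I_0\|^2/3$. If $y\ne0$, minimality gives $|\langle I_0,y\rangle|\le\|y\|^2/2$, and hence $\|y\|^2\le\frac56\|y\|^2$. Both are impossible.

(2) In our norm, $g$ is isotropic with variance $L^4$. By (1) and Poisson summation, its component in the span of $\mathcal M$ is negligibly far from uniform modulo $\mathcal M$. Choose $I\in\mathcal I$ whose orthogonal component has norm at most $1$. Modulo $\mathcal M$, the laws of $g$ and $g'+I$ are then within $O(L^{-2})$. Couple them maximally. □

### 2.2 Fractional Generalized Multinomial Distributions (See Appendices A and B)

Our lower bound concerns $\tau K$ samples, so let $\psi_\theta=Poi(\tau\theta^2)$. Formally,
$$\prod_{\theta\in P}\psi_\theta=\prod_c\prod_{\theta\in P}\psi_\theta^{\chi_c(\theta)}.$$
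If the inner products were probability distributions, we could compare $P$ and $Q$ cell by cell. We now give such products a meaning when the exponents in each cell have an integer sum. This integrality requirement is how winding enters the lower bound.

Fix a cell $c$. A coordinate $a$ is *light* if $c_a\le L^6R$. Split an outcome $x\in\mathbb N^m$ into its light part $x'$, called its *type*, and the remaining part $x''$. Let $\varphi$ be the law of $x''$ under $\psi_c$. Call $x$ *typical* if $\|x'\|_1\le L^2$ and $\varphi(x'')\ge e^{-L^2}$.

A type is *common* if its typical outcomes have mass at least $\epsilon$ under $\sum_\theta\chi_c(\theta)\psi_\theta$, the sum being over both tuples. The type $0$ is always common. Let $\mathcal C$ be the set of typical outcomes of common type, and $\mathcal U$ the set of other typical outcomes. Put
$$w=1_{\mathcal C}\sum_\theta\chi_c(\theta)\psi_\theta,\qquad \bar\psi=\frac w{|w|},\qquad \|a\|_w^2=\sum_x\frac{a(x)^2}{w(x)},$$
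where $|w|$ is the total mass. Decompose
$$\psi_\theta=(1-\pi_\theta)\bar\psi+v_\theta+u_\theta,$$
where $u_\theta$ is the restriction of $\psi_\theta$ to the complement of $\mathcal C$, and $\pi_\theta=|u_\theta|$. Then $v_\theta$ is supported on $\mathcal C$ and has mass zero.

The *anchor* $z_c$ is an auxiliary point, obtained from $c$ by setting to zero every coordinate that is at most $2L^6R$.

**Definition 9.** A real weighting $\alpha$ is *admissible* for $c$ if it satisfies the following.

1. For one of the two tuples, it is $1$ on the interior points of $c$ and $O(1)$ in absolute value on the boundary points.
2. Its only other weights are on the anchors of $c$ and its neighbors. They have total absolute value at most $L^6\sqrt{n_c}$, and vanish if $c$ is isolated.
3. Its total $N$ is an integer in $[|w|/4,|w|]$. If $c$ is not isolated, $|N-|w|/2|\le L^6\sqrt{n_c}$.
4. $\|\alpha(v)\|_w\le L^7\epsilon$, where $\alpha(v)=\sum_\theta\alpha(\theta)v_\theta$.

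Define $B_s$ and the signed measure $\Lambda_c(\alpha)$ by
$$\sum_s\zeta^sB_s=\prod_\theta(1-\pi_\theta+\zeta v_\theta+\zeta u_\theta)^{\alpha(\theta)},\qquad \Lambda_c(\alpha)=\sum_{s\le\min(L,N)}B_s\,\bar\psi^{N-s}.\tag{3}$$

We also need a version from which some noise has been removed. For an edge $e=(c,c')$ leaving $c$, let $\ell_e$ be the logarithm of the ratio of the factors for $z_{c'}$ and $z_c$ in (3), each taken with exponent one. Define $\Lambda_c^\circ(\alpha)$ by multiplying the product in (3) by $\exp(-\frac12\sum_e\sigma_e^2\ell_e^2)$, summed over edges leaving $c$. For a flow $I$, write
$$\mathrm{dip}_c(I)=\sum_{e=(c,c')}I_e(\delta_{z_{c'}}-\delta_{z_c}).$$

**Proposition 10.** *For admissible weightings, the following hold.*

1. *Each of $\Lambda_c(\alpha)$ and $\Lambda^\circ_c(\alpha)$ is negligibly far from a probability distribution.*
2. *If $\alpha$ is the indicator of a set $S$ of points, then $\Lambda_c(\alpha)\approx\prod_{\theta\in S}\psi_\theta$.*
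3. *If $c_1,c_2$ are adjacent and $\alpha_1+\alpha_2=\alpha_1'+\alpha_2'$, then $\Lambda_{c_1}(\alpha_1)\Lambda_{c_2}(\alpha_2)\approx\Lambda_{c_1}(\alpha_1')\Lambda_{c_2}(\alpha_2')$. The same holds for $\Lambda^\circ$.*
4. *With $g$ as in Lemma 8, $\Lambda_c(\alpha)\approx E\big[\Lambda_c^\circ(\alpha+\mathrm{dip}_c(g))\big]$, where the expectation is restricted to $|g_e|\le L\sigma_e$ on the edges leaving $c$.*

Call a tuple *$A$-balanced* if $\max_ap_a\le A\min_ap_a$ for each element $p$. In statements about balanced tuples, constants may depend on $A$.

**Proposition 11.** *Suppose $\mathrm{Mom}_{2LK}\le1$. Then $\|\nu(\chi_cv)\|_w\le C\epsilon$ in every cell, and $|\nu(\chi_c)|\le\sqrt{n_c}$ in every non-isolated cell. Further, suppose that each $\beta_c$ is supported on anchors and that all the weightings below are admissible. Then*
$$\Big\|\prod_c\Lambda_c^\circ(\chi_cQ+\beta_c)-\prod_c\Lambda_c^\circ\big(\chi_cP+\nu(\chi_c)\delta_{z_c}+\beta_c\big)\Big\|_1=o(1).$$
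*For $A$-balanced tuples, the hypothesis $\mathrm{Lin}_{2LK}\le1$ suffices.*

Here $\chi_cP$ gives weight $\chi_c(\theta)$ to each $\theta\in P$.

## 3 Tight Bounds for Symmetric Testers

**Theorem 1.** *For any two $m$-tuples, the quantity $\bar k=\min(k_{\rm mom},k_{\rm wind})$ satisfies*
$$\frac{\bar k}{C\log^C\bar k}\le k^*\le C\bar k,$$
*with $k^*=\infty$ if $\bar k=\infty$. For $A$-balanced tuples, the same holds with $k_{\rm lin}$ in place of $k_{\rm mom}$.***Theorem 2.** *For any two $m$-tuples,*
$$k_{\rm mom}\le C\,(k^*)^{2-1/(m+1)}\log^C(2+k^*).$$
*For $A$-balanced tuples, the same holds for $k_{\rm lin}$. Conversely, for every $m\ge2$ and arbitrarily large $k$, there are $4$-balanced tuples with*
$$k^*\le k\qquad\text{and}\qquad k_{\rm lin}\ge k_{\rm mom}\ge k^{2-1/(m+1)}/\log^Ck.$$

### 3.1 The Characterization

Both theorems rest on the following statement.

**Proposition 12.** *If $\mathrm{Mom}_{2LK}\le1$ and $\mathrm{Wind}_{K,R}\le1$, then the fingerprints of $\tau K$ samples have statistical distance $o(1)$. For $A$-balanced tuples, $\mathrm{Lin}$ may replace $\mathrm{Mom}$.*

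*Proof.* We use Proposition 10 polynomially many times. By its first part, the factors left untouched in each step have total norm $1+o(1)$, so the accumulated error is negligible. Since $\mathcal I$ is nonempty, each isolated cell has equally many points of $P$ and $Q$.

*Rounding.* Assign each $\theta\in P$ independently to a cell $c_\theta$ with law $\chi_\cdot(\theta)$. Let $P_c$ be the set assigned to $c$, and define $W^P$ by (2). For each ordered pair of adjacent cells, put
$$\beta_{cc'}=\sum_{\theta\in P:\ \mathsf c(\theta)=c}\big(1_{c_\theta=c'}-\chi_{c'}(\theta)\big)\delta_\theta,$$
and let $b_{cc'}$ be its total. In each cell $\sum_\theta\|v_\theta\|_w^2\le C\epsilon^2$, by (7) below. So the bounded differences inequality provides an assignment for which, for every pair, $|b_{cc'}|\le L\sqrt{n_e}$, and $\|\beta_{cc'}(v)\|_w\le CL\epsilon$ in both cells. Fix it.

Start from the weightings $P_c$. For each pair, $\beta_{cc'}$ appears in $P_{c'}-\chi_{c'}P$, and its negative appears in $P_c-\chi_cP$. Replace these by $b_{cc'}\delta_{z_{c'}}$ and $-b_{cc'}\delta_{z_c}$ respectively. At the same time, add $-b_{cc'}(\delta_{z_{c'}}-\delta_{z_c})$ to the cell at the tail of the edge.

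This move preserves each cell's total and the sum of the two weightings. All intermediate weightings are admissible, by the bounds just given, Proposition 11, and the identity $(P+Q)(\chi_cv)=0$. Parts 2 and 3 of Proposition 10 give
$$\prod_{\theta\in P}\psi_\theta\approx\prod_c\Lambda_c\big(\chi_cP+\partial W^P(c)\delta_{z_c}-\mathrm{dip}_c(W^P)\big).$$

*Extracting a Gaussian flow.* By part 4, this is negligibly far from the average of $\prod_c\Lambda_c^\circ(\alpha_c)$, where
$$\alpha_c=\chi_cP+\partial W^P(c)\delta_{z_c}+\mathrm{dip}_c(g-W^P).$$
Treat $Q$ in the same way, and then apply Proposition 11. The law $\prod_{\theta\in Q}\psi_\theta$ is within $o(1)$ of the average of $\prod_c\Lambda_c^\circ(\alpha_c')$, where
$$\alpha'_c=\chi_cP+\big(\nu(\chi_c)+\partial W^Q(c)\big)\delta_{z_c}+\mathrm{dip}_c(g'-W^Q).$$
Both averages are restricted to $|g_e|,|g'_e|\le L\sigma_e$. The anchor weights are then $O(L^5\sqrt{n_c})$, so admissibility follows from (8) below.

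*Coupling.* By Lemma 8 we may assume that $g-g'\in\mathcal I$. Put $J=g-g'+W^Q-W^P$. Since $W^P\equiv-I^P$ and $W^Q\equiv-I^Q$ modulo $1$, this flow is integral. It satisfies $|J_e|\le3L^5\sqrt{n_e}$ and
$$\alpha'_c-\alpha_c=\partial J(c)\delta_{z_c}-\mathrm{dip}_c(J).$$
So we pass from $\alpha$ to $\alpha'$ by transferring $J_e\delta_{z_{c'}}$ from $c$ to $c'$, for each edge $e=(c,c')$ in turn. The totals remain integers and the weightings remain admissible. Part 3 of Proposition 10 completes the proof. □

*Proof of Theorem 1.* If $\mathrm{Mom}_k>1$, then averaging a constant number of independent copies of a nearly optimal statistic gives a test, by Chebyshev's inequality. Together with Lemma 8, this proves the upper bound.

For the lower bound, take $K$ of order $\bar k/\log\bar k$ with $2LK<\bar k$, and apply Proposition 12 with $R=L^{4m+40}$. If $\bar k=\infty$, every large $K$ will do. Bounded $\bar k$ is covered by the trivial bound $k^*\ge1/(3m)$. □

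### 3.2 The Cost of Relying on Moments

*Proof of the upper bound in Theorem 2.* Suppose $\mathrm{Mom}_{2LK}\le1$, or $\mathrm{Lin}_{2LK}\le1$ in the balanced case. Choose $R=K^{m/(4m+2)}L^{4m+5}$. We show that $\mathrm{Wind}_{K,R}\le1$.

Let $H$ be the number of non-isolated cells, and suppose $H\ge1/\eta$. At least half of these cells are at distance $\Omega(RH^{1/m})$ from the origin, and each has at least $1/\eta$ interior points. Hence
$$2mK=\sum|\theta|^2\ge C^{-1}R^2\eta^{-2-2/m}=C^{-1}KL^{8m+10},$$
a contradiction. So $H<1/\eta$, and every simple cycle has squared norm at most $H\eta/L^4<1$. Nonzero vectors of the projected lattice $\mathcal L'$ have norm at least $1$. Therefore $\mathcal M$ spans all circulations.

Given a potential $h$ on the cells, consider the statistic $\sum_\theta h(\mathsf c(\sqrt{X_\theta}))$. It is linear in the fingerprint. Without strays, its two means differ by $\sum_ch(c)\nu(\chi_c)$, and its two variances sum to at most
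$$\mathcal E(h)=\sum_{e=(c,c')}n_e\big(h(c')-h(c)\big)^2.$$
Strays have negligible effect when $|h|\le K^C$.

Taking $h$ to be the indicator of a connected component shows that the component has equally many points of $P$ and $Q$. So $\mathcal I$ is nonempty. The winding distance is then the least norm of a real flow with $\partial I(c)=\nu(\chi_c)$. By duality it equals
$$\sup\Big\{\sum_ch(c)\nu(\chi_c):\ L^4\mathcal E(h)\le1\Big\}.$$
We may make $h$ vanish at one cell of each component, so that $|h|\le K^C$. Since $\mathrm{Lin}_K\le1$, the supremum is at most $L^{-2}+o(1)$.

Proposition 12 now gives $k^*\ge\tau K\ge K^{(m+1)/(2m+1)}/L^C$, which is the claimed bound. □

When $m=1$, the graph is a union of paths for every $R$, and every tuple is balanced. The same argument then gives $k^*=\tilde\Theta(k_{\rm lin})$. Winding therefore matters only for two or more distributions.

*Proof of the lower bound in Theorem 2.* We coil the polygon of Example 3 so that it stays close to the origin.

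*Construction.* Let $j$ be large and even. In this proof, set $L=\lceil\log j\rceil$. Take a Hamiltonian cycle of the grid with $j^m$ vertices and spacing $L^2$, placed centrally in $[\rho,2\rho]^m$, where $\rho=jL^2$. Its length is $\ell=j^mL^2$.

Let $\gamma_0$ be its unit-speed parametrization, and let $\gamma$ be the convolution of $\gamma_0$ with a standard Gaussian. Then $\gamma$ is entire and $\ell$-periodic. It satisfies $|\gamma-\gamma_0|\le1$ on $\mathbb R$, and $|\gamma'(z)|\le C$ for $|\mathrm{Im}\,z|\le1$. Put
$$n=\lfloor\ell^2/L^4\rfloor,\qquad \Delta=\ell/n,\qquad k=10n\rho^2=\tilde\Theta(\ell^{2+2/m}).$$
Let $P_t$ have the elements $\gamma((i+t)\Delta)^2/k$ for $0\le i<n$, and one heavy element $p_*(t)$ carrying the remaining mass. These tuples are $4$-balanced, and $P_{t+1}=P_t$. Take $P=P_0$ and $Q=P_{1/2}$.

*A test with $k$ samples.* Discard the heavy element. For every other observation $X_i$, let $u(X_i)\in\mathbb R/\ell\mathbb Z$ be the parameter of a nearest point of $\gamma_0$ to $\sqrt{X_i}$. With probability $1-o(1)$, all observation errors are at most $L$. In that case $u(X_i)$ is within $CL$ of $i\Delta$.

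Let $u_i$ be the real representative of $u(X_i)$ nearest to $i\Delta$, clipped to $i\Delta\pm CL$. Let $a_i(t)$ be its mean under $P_t$, for $0\le t\le1$. Passing from $t=0$ to $t=1$ shifts the elements cyclically, so
$$\sum_ia_i(1)=\sum_ia_i(0)+\ell+o(1).$$
For complex $z$, the Poisson weights with parameter $z^2$ have $\ell_1$ norm $e^{2|\mathrm{Im}\,z|^2}$. Cauchy's estimate therefore gives $|a_i''|\le CL\Delta^2$. It follows that
$$\sum_ia_i(1/2)=\sum_ia_i(0)+\ell/2+O(L^5).$$
The standard deviation of $\sum_iu_i$ is $O(L\sqrt n)=o(\ell)$. So $\sum_iu(X_i)\bmod\ell$ distinguishes the tuples, and $k^*\le k$.

*Moments fail.* Take $Sk$ samples, where $S=\Delta^{-2}L^{-6}=\tilde\Theta(k^{m/(m+1)})$. Let $Z$ be a polynomial of degree $r\le CL$. The function $\Phi(t)=E_{P_t}Z$ extends to an entire function of period $1$.

The function $p_*(t)$ is $1$-periodic and bounded for $|\mathrm{Im}\,t|\le1/\Delta$. So it varies by only $e^{-\Omega(1/\Delta)}$ on $|t|\le2L^3$. On this disc, every Poisson parameter $\lambda(t)$ thus satisfies
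$$|\lambda(t)-\lambda(0)|^2/\lambda(0)\le C.$$
Hence the complex likelihood ratio $\xi_i$ of each element, relative to $t=0$, has $E_P|\xi_i|^2\le C$.

Each term of $Z$ involves at most $r$ elements, so
$$\Phi(t)-\Phi(0)=E_P\Big[(Z-\Phi(0))\sum_{1\le|F|\le r}\ \prod_{i\in F}(\xi_i-1)\Big].$$
The products are orthogonal. The absolute value is therefore at most $(Cn)^{r/2}\sqrt{\mathrm{Var}_PZ}\le e^{CL^2}\sqrt{\mathrm{Var}_PZ}$.

By periodicity, this bound holds on the whole strip $|\mathrm{Im}\,t|\le L^3$. Shifting the contour in each Fourier coefficient gives
$$|\Phi(1/2)-\Phi(0)|\le e^{CL^2-L^3}\sqrt{\mathrm{Var}_PZ}.$$
Thus $\mathrm{Mom}_{Sk}<1$. □

## A The Calculus of Fractional Products

This appendix proves Proposition 10. Put $\kappa=\sqrt\epsilon$. Unweighted sums over $\theta$ range over the points of the cell under discussion.

### A.1 Estimates Within a Cell

In a light coordinate, or in one that an anchor sets to zero, all nearby Poisson parameters are at most $C\tau L^{12}R^2=o(\epsilon^4)$.

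In a coordinate $a$ that is not light, write a point's parameter as $\lambda(1+r)$, where $\lambda=\tau c_a^2$ and $|r|\le CR/c_a\le CL^{-6}$. Typical outcomes satisfy $|x_a-\lambda|\le C(L\sqrt\lambda+L^2)$. The log-likelihood ratio is $(x_a-\lambda)\log(1+r)+O(\lambda r^2)$, so
$$\psi_\theta(x)=\psi_\theta(x')\,\varphi(x'')\,(1+O(L^{-4}))\qquad\text{for typical }x.\tag{4}$$
Poisson tail bounds show that atypical outcomes have mass $e^{-\Omega(L^2)}$, summed over all points and anchors. Also $\pi_\theta\le\epsilon^4$.

For a boundary point $\theta$, call $(\theta,x)$ *exceptional* if $x_a>0$ in some coordinate with $\theta_a^2\le e^{-L^2}$. Such pairs have total mass $e^{-\Omega(L^2)}$. For every other pair with $x$ typical, the definition of the classes gives
$$\psi_\theta(x)\le C\psi_{\theta'}(x)\qquad\text{for each interior }\theta'\text{ in the class of }\theta.\tag{5}$$
There are $O(L^{2m})$ typical types. Combining (4), (5) and Lemma 5,
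$$\sum_\theta\psi_\theta\le Cw\ \text{ on }\mathcal C,\qquad \sum_\theta\pi_\theta\le CL^{2m}\epsilon.\tag{6}$$

The derivative of $Poi(\tau\theta_a^2)$ in $\theta_a$ has $\ell_1$ norm at most $2\sqrt\tau$. Integrating across the cell in each coordinate gives $\sum_x\max_\theta|v_\theta(x)|\le C\epsilon^2$. Since $\sum_\theta|v_\theta|\le Cw$, we obtain
$$\sum_\theta\|v_\theta\|_w^2\le C\epsilon^2.\tag{7}$$

An anchor $z$ of $c$ or of a neighbor vanishes in every light coordinate of $c$. So $u_z$ is supported on atypical outcomes. Moreover, $\psi_z\le C\bar\psi$ on $\mathcal C$, and $\|v_z\|_1\le C\epsilon^2$. Thus
$$\|v_z\|_w\le C\epsilon/\sqrt{|w|},\qquad \|v_z/w\|_\infty\le C/|w|.\tag{8}$$

Measure a polynomial in the $v$'s and $u$'s by its projective norm, using $\|\cdot\|_w$ for the former and $\|\cdot\|_1$ for the latter. This is the least sum of products of norms over all representations of the polynomial. By admissibility and (6)–(8), the logarithm of the product in (3) has norm $O(1)$ at $|\zeta|=1/\kappa$, and each $\sigma_e\ell_e$ has norm at most $1$ there. Hence, for both $\Lambda$ and $\Lambda^\circ$,
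$$\|B_s\|\le C\kappa^s.\tag{9}$$

### A.2 Proof of Parts 2, 3 and 4

For part 3, write $w_i,\bar\psi_i,N_i$ for the quantities in cell $c_i$. Put $w=w_1+w_2$, $\bar\psi=w/|w|$ and $N=N_1+N_2$. Give measures of mass zero the norm $\inf(\|a'\|_w+\|a''\|_1)$, taken over decompositions $a=a'+a''$ into measures of mass zero.

Expand a generating function about $f=1$, on the hyperplane $\bar\psi(f)=1$, into homogeneous parts $A_s$. With projective norms, set $\|A\|_{(t)}=\sum_st^s\|A_s\|$. This norm is submultiplicative. A measure on $N$-element multisets equals $\sum_sA_s\bar\psi^{N-s}$, and
$$\|A_s\bar\psi^{N-s}\|_1\le(4s)^{s/2}\|A_s\|.\tag{10}$$
To see this, take a product with $j$ factors measured in $\ell_1$, and set those factors aside. The rest has a density that is a degenerate $U$-statistic of order $s-j$ on $N-j$ draws from $\bar\psi$. Its $L^2$ norm is at most $|w|^{(s-j)/2}\binom{N-j}{s-j}^{-1/2}$ times the product of the norms. Finally, $\binom{N-j}{s-j}\ge(N/s)^{s-j}$.

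Let $b_i=\bar\psi_i-\bar\psi$. From $|w_i||b_i|\le2w$ and $\|b_i\|_1\le C\epsilon^2$ we get $\|b_i\|\le C\epsilon/\sqrt{|w_i|}$. Also $\sum_i|w_i|b_i=0$. The inequality $\|(1+b)e^{-b}\|_{(t)}\le e^{t^2\|b\|^2}$ and admissibility give, for $0\le s_i\le L$,
$$\Big\|\prod_i(1+b_i)^{N_i-s_i}\Big\|_{(t)}\le e^{\kappa t+\kappa^2t^2}.$$
For $t\ge1$, (9) gives $\|B_s\|_{(t)}\le C(3\kappa t)^s$. Using $\sum_{s\le L}y^s\le e^{Ly}$, we conclude that
$$\|\Lambda_{c_1}\Lambda_{c_2}\|_{(t)}\le Ce^{CL\kappa t+\kappa^2t^2}.\tag{11}$$
Take $t=L\sqrt s$. By (10), the part of degree $s$ has $\ell_1$ norm at most $(C/L)^s$. So the degrees above $L$ contribute negligibly.

Now take $t=L$. Removing the truncations in (3) changes $\Lambda_{c_1}\Lambda_{c_2}$ by at most $C\sum_{s>L}(6\kappa L)^s$ in $\|\cdot\|_{(L)}$, which is negligible. The untruncated product is the power series of
$$\prod_\theta\psi_\theta(f)^{\alpha_1(\theta)+\alpha_2(\theta)},$$
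multiplied by a fixed factor in the case of $\Lambda^\circ$. It depends only on $\alpha_1+\alpha_2$. So (10) shows that the parts of degree at most $L$ differ negligibly. This proves part 3.

For part 2, use the same argument with a single cell. With $y_\theta=\psi_\theta-\bar\psi$, the true product satisfies
$$\Big\|\prod_{\theta\in S}\psi_\theta\Big\|_{(t)}\le\exp\Big(t\Big\|\sum_Sy_\theta\Big\|+t^2\sum_S\|y_\theta\|^2\Big),$$
and hence obeys (11). If $N\le L$, there is no truncation and equality is exact. The comparison in degree zero also shows that every admissible $\Lambda$ and $\Lambda^\circ$ has total mass negligibly far from $1$.

Without the restriction on $g$, part 4 is an identity. Indeed, $Ee^{g_e\ell_e}=e^{\sigma_e^2\ell_e^2/2}$, and truncation is linear. For arbitrary $g$, the proof of (9), together with (10), gives
$$\|\Lambda^\circ_c(\alpha+\mathrm{dip}_c(g))\|_1\le C\exp\Big(\sum_{e=(c,c')}|g_e|/\sigma_e\Big).$$
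So the restriction costs $e^{-\Omega(L^2)}$. □

### A.3 Proof of Part 1

Suppose that $\alpha$ uses the points of $P$. Put $d_\theta=v_\theta-\pi_\theta$, regarded as a polynomial of degree one with constant term $-\pi_\theta$. Let $G=\prod_\theta(1+d_\theta)^{\alpha(\theta)}$. In the case of $\Lambda^\circ$, include in $G$ the extra factor, with the $u$'s set to zero.

Terms of (3) containing an atypical outcome have negligible total norm, and we discard them. By the binomial series, the coefficient of an ordered list $\mathbf x\in\mathcal U^j$ is $GM(\mathbf x)/j!$, where
$$M(\mathbf x)=\sum_{\theta_1,\dots,\theta_j}\ \prod_{i=1}^j\frac{(\alpha(\theta_i)-l_i)\,\psi_{\theta_i}(x_i)}{1+d_{\theta_i}},\qquad l_i=\#\{i'<i:\theta_{i'}=\theta_i\}.\tag{12}$$
Anchors do not contribute to (12), and neither do sequences that repeat an interior point.

Let $D_{\mathbf x}$ be the density, relative to $\bar\psi^{N-j}$, obtained from $GM(\mathbf x)$ by the truncation and padding in (3). Our measure is the image of the measure with densities $D_{\mathbf x}/j!$.

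Let $\rho^P(\mathbf x)$ be the sum of $\prod_i\psi_{\theta_i}(x_i)$ over sequences of distinct interior points of $P$. By (6), $\sum_{\mathbf x}\rho^P(\mathbf x)\le2$, summed over all lengths $j\le L$.

Now consider sequences with at least one boundary entry and with distinct interior entries. Weight each by $\prod_i\psi_{\theta_i}(x_i)$, times $CL^2$ for each boundary entry. A class with a boundary point has at least $1/\eta$ interior points, of which at least half are unused. Using (5) to replace the boundary entries one at a time by unused interior points, we obtain
$$\text{total weight}\le\big((1+CL^2\eta)^j-1\big)\rho^P(\mathbf x)+\rho_0(\mathbf x)\le\frac{\rho^P(\mathbf x)}L+\rho_0(\mathbf x).\tag{13}$$
Here $\rho_0(\mathbf x)$ is $e^{-L^3}$ plus the weight of the sequences, from either tuple, that contain an exceptional pair. Since $|\mathcal U|\le K^C$, the sum $\sum_{\mathbf x}\rho_0(\mathbf x)$ is negligible.

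For a measure $a$ of mass zero on $\mathcal C$, put $\|a\|_*=CL^2(\|a\|_w+\|a/w\|_\infty)$. The density of $a_1\cdots a_s\bar\psi^{N-j-s}$ is an average of products of $s$ independent sample means, each over at least $N/(4L)$ draws. By Bernstein's inequality, its moment norm of order $L$ is at most $\prod_i\|a_i\|_*$.

By (4), all the $\psi_\theta$ have nearly the same shape on each common type. Each such type has $w$-mass at least $\epsilon$. So, for any bounded weighting $\beta$ of the points,
$$\|v_\theta/w\|_\infty\le\frac{C\|v_\theta\|_w}{\sqrt\epsilon}+\frac{CL^{-4}}{|w|},\qquad \|\beta(v)/w\|_\infty\le\frac{C\|\beta(v)\|_w}{\sqrt\epsilon}+CL^{-4}.$$
With (7) and (8), these give $\|\alpha(v)\|_*\le CL^{-2}$ and $\sum|\alpha(\theta)|\|v_\theta\|_*^2\le CL^{-4}$. Also $\sigma_e\|v_z\|_*\le L^{-2}$.

Thus $G$, and each product of at most $L$ factors $(1+d_\theta)^{-1}$, is within $C/L$ of $1$ in the projective $*$-norm. By (13),
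$$\big(E|D_{\mathbf x}-\rho^P(\mathbf x)|^L\big)^{1/L}\le\frac CL\rho^P(\mathbf x)+C\rho_0(\mathbf x).\tag{14}$$
Lists with $\rho^P<L\rho_0$ contribute negligibly in total. For the others, (14) bounds the integral of the negative part of $D_{\mathbf x}$ by $(C/L)^L\rho^P(\mathbf x)$. The total negative mass is therefore negligible. □

## B From Moments to Statistical Distance

This appendix proves Proposition 11. We first show that the coefficients of $\log G$ and of $M$ can be estimated by polynomials in the fingerprint.

Regard $d_\theta=(-\pi_\theta,v_\theta)$ as a vector of $\mathbb R\oplus L^2(1/w)$, and give tensors their Hilbert–Schmidt norms. For $\mathbf s\in\mathbb N^j$, define $M^P_{\mathbf s}(\mathbf x)$ by (12) with $\alpha=\chi_cP$, replacing $\prod_i(1+d_{\theta_i})^{-1}$ by $\bigotimes_id_{\theta_i}^{\otimes s_i}$. Define $M_{\mathbf s}^Q$ likewise. Write $|\mathbf s|=\sum_is_i$ and $\rho=\rho^P+\rho^Q+\rho_0$.

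**Lemma 13.** *If $\mathrm{Lin}_{2LK}\le1$, then for $1\le s\le L$,*
$$\sum_{c\text{ not isolated}}\frac{\nu(\chi_c)^2}{n_c}\le1,\qquad \sum_c\|\nu(\chi_cd^{\otimes s})\|^2\le(C\epsilon^2)^s.\tag{15}$$
*If $\mathrm{Mom}_{2LK}\le1$, then also, for $1\le j\le L$ and $|\mathbf s|\le L$,*
$$\sum_c\sum_{\mathbf x\in\mathcal U^j}\frac{\|M^Q_{\mathbf s}(\mathbf x)-M^P_{\mathbf s}(\mathbf x)\|^2}{\rho(\mathbf x)}\le C\kappa^{j+|\mathbf s|}.\tag{16}$$

*Proof.* Split the sample into independent batches of sizes $K$ and $\tau K$. A batch of size $K$ gives an indicator $\hat\chi_c(\theta)$, whose mean is $\chi_c(\theta)$ in the absence of strays. We condition on that absence until the end of the proof.

Averaging over $T=\epsilon^{-2}$ batches of size $\tau K$ gives an empirical estimate of $\psi_\theta$. By linearity, it gives unbiased estimates $\hat d_\theta$ of $d_\theta$ and $\hat u_\theta$ of $1_{\mathcal U}\psi_\theta$. By (6) and (7), for every dual vector $h$,
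$$\sum_\theta E\langle h,\hat d_\theta\rangle^2\le\Big(\sum_\theta\|d_\theta\|^2+\frac CT\Big)\|h\|^2\le C\epsilon^2\|h\|^2.\tag{17}$$
Bounds on second-moment operators multiply under independent tensor products. We use fresh batches for every factor below, which takes at most $2LK$ samples.

For (15), use the linear statistics
$$\sum_{\theta,c}h_c\,\hat\chi_c(\theta)\qquad\text{and}\qquad\sum_{\theta,c}\hat\chi_c(\theta)\,\big\langle h_c,\hat d_\theta^{(1)}\otimes\dots\otimes\hat d_\theta^{(s)}\big\rangle.$$
In the first, take $h_c=0$ on isolated cells. Its variances sum to at most $\eta\sum_cn_ch_c^2$. Those of the second sum to at most $(C\epsilon^2)^s\sum_c\|h_c\|^2$. Now take the supremum over $h$.

For (16), use $Z=\sum_cZ_c$, where
$$Z_c=\sum_{\mathbf x}\sum_{\theta_1,\dots,\theta_j}\ \prod_i\big(\hat\chi_c^{(i)}(\theta_i)-l_i\big)\hat u^{(i)}_{\theta_i}(x_i)\ \Big\langle h_c(\mathbf x),\ \bigotimes_i\bigotimes_{b\le s_i}\hat d^{(i,b)}_{\theta_i}\Big\rangle.$$
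This is a polynomial of degree $j$, with mean $\sum_{\mathbf x}\langle h_c(\mathbf x),M_{\mathbf s}(\mathbf x)\rangle$.

Expand each $\hat u^{(i)}$ as an average over its $T$ batches. At most $\prod_iY_i$ of the resulting terms are nonzero, where $Y_i$ counts the outcomes in $\mathcal U$ that points of $c$ produce in the batches for $\hat u^{(i)}$. Given the outcomes in any one term, $\prod_iY_i$ has mean at most $(1+CTL^{2m}\epsilon)^j$, by (6). Cauchy–Schwarz, (13) and (17) now give
$$EZ_c^2\le C\big(T^{-1}+CL^{2m}\epsilon\big)^j(C\epsilon^2)^{|\mathbf s|}\sum_{\mathbf x}\rho(\mathbf x)\|h_c(\mathbf x)\|^2.$$
Statistics of cells with no point in common are independent, so $\mathrm{Var}\,Z\le C\sum_cEZ_c^2$. Duality gives (16).

It remains to account for strays. We have $w(x)\ge\epsilon e^{-L^2}/2$ on $\mathcal C$, and $\rho\ge e^{-L^3}$. So, for normalized $h$, all kernels are bounded by $e^{CL^3}$. After subtracting a constant, only observed elements contribute. Each statistic then has fourth moment at most $e^{CL^3}$, while strays have probability $e^{-\Omega(L^4)}$. Their effect on the means and variances is $e^{-\Omega(L^4)}$, which the stated bounds absorb. □

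*Proof of Proposition 11.* The first two assertions follow from (15).

In each cell, denote the quantities for the two weightings by $G^Q,M^Q,D^Q$ and $G^P,M^P,D^P$. Give series in the $v$'s the submultiplicative norm $\sum_sL^s\|A_s\|_{\rm HS}$. As in (10), it dominates the $L^2$ norm of the associated density. A tensor of order $s$ in the $d$'s gives a series whose norm is at most $(2L)^s$ times its own.

Both $\log G^P$ and $\log G^Q$ have norm $O(1)$, and
$$\log G^Q-\log G^P=\sum_{s\ge1}\frac{(-1)^{s-1}}s\big(\nu(\chi_cd^s)-\nu(\chi_c)d_{z_c}^s\big).$$
The terms with $s>L$ are negligible, by (6)–(8). So (15) and (8) give
$$\sum_c\|G^Q-G^P\|^2=o(1).$$

Next, $M=\sum_{\mathbf s}(-1)^{|\mathbf s|}M_{\mathbf s}$, and at most $2^{j+s}$ indices have $|\mathbf s|=s$. By (13), we have $\|M(\mathbf x)\|\le C\rho(\mathbf x)$, and the terms with $|\mathbf s|>L$ contribute a negligible multiple of $\rho(\mathbf x)$. Since $L\sqrt\kappa=o(1)$, summing (16) gives
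$$\sum_c\sum_{\mathbf x}\frac{\|M^Q(\mathbf x)-M^P(\mathbf x)\|^2}{\rho(\mathbf x)}=o(1).$$
Consequently,
$$\sum_c\sum_{\mathbf x}\frac{E(D^Q_{\mathbf x}-D^P_{\mathbf x})^2}{\rho(\mathbf x)}=o(1).\tag{18}$$

Replace each of the two signed densities by its normalized positive part, which changes it negligibly by Appendix A.3. Up to a negligible error, the squared Hellinger distance in a cell is at most
$$\sum_{\mathbf x}E\,\frac{(D^Q_{\mathbf x}-D^P_{\mathbf x})^2}{|D^Q_{\mathbf x}|+|D^P_{\mathbf x}|}.$$
Lists with $\rho^P+\rho^Q<L\rho_0$ contribute negligibly. For the others, (14) shows that the denominator is at least $\rho(\mathbf x)/2$ outside an event of probability $(C/L)^L$. On that event the integrand is at most $\rho(\mathbf x)/2$.

By (18), the squared Hellinger distances therefore sum to $o(1)$. Their subadditivity over products proves the proposition under the hypothesis on $\mathrm{Mom}$.

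For $A$-balanced tuples, every cell with a light coordinate lies within $O(L^6R)$ of the origin, so there are $O(L^{6m})$ such cells. In all other cells $\mathcal U$ is empty. By (6) and (14), nonempty lists $\mathbf x$ have total mass $O(L^{8m}\epsilon)=o(1)$ and can be discarded. For the empty list we have $M=1$, and only (15) is needed. □
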